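# The Number of ERM Calls in Reinforcement Learning via Surprise Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning (RL) with general value function approximation, the expensive step is empirical risk minimization (ERM) over the function class. Zhu, Wang and Lee (2023) showed that, under Bellman completeness and a surprise bound $L$, solving $O(H\log K)$ ERM problems suffices for $\widetilde O(\sqrt T)$ regret. Here $H$ is the horizon, $K$ is the number of episodes and $T=HK$. We prove that the optimal number of ERM calls is
$$\Theta(\min\{H,L\}\log\log K)$$
for all $H\ge2$ and $L\ge40$. The lower bound holds with two actions, even for algorithms that change their policy at every step. When $L\ge40(H-1)$ it is exact: with $B$ calls, the optimal exponent of $K$ in the regret is $1/(2-2^{1-\lceil B/(H-1)\rceil})$. For long horizons we match it with an algorithm whose number of calls does not depend on $H$, obtained by regressing random combinations of value functions. We also show that this saving is impossible when the transition kernel varies with the step.

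## 1 Introduction

RL algorithms for large state spaces usually access their function class $\mathcal F$ through regression. When $\mathcal F$ is nonlinear, each regression is a costly optimization problem, so the number of regressions is a natural measure of computation. Least squares value iteration (LSVI) solves $H$ of them whenever it updates its policy.

Zhu, Wang and Lee (2023) study this measure under two conditions: $\mathcal F$ contains the Bellman backup of every bounded function, and $\mathcal F$ has surprise bound $L$. Their algorithm solves $O(H\log K)$ ERM problems, besides the optimization problems that define its bonus. Its regret is $\widetilde O(LDH^{3/2}\sqrt T)$, where $D$ bounds the relevant log-covering numbers.

A sparser update schedule can be expected to replace $\log K$ by $\log\log K$. The role of $H$ is less clear. An algorithm might share one regression among many steps. It might also pay for the horizon only once and afterwards recombine the functions it has found. We determine how much such strategies can save.

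- **A lower bound.** Regret $\widetilde O(\sqrt T)$ requires $\Omega(\min\{H,L\}\log\log K)$ calls, so the two costs multiply.
- **An exact trade-off.** If $L\ge40(H-1)$, we find the regret exponent for every budget. With $H-1$ calls the regret is linear, and with $H$ calls it is $K^{2/3}$. The exponent next improves at $2H-1$ calls, to $4/7$.
- **A horizon-free number of calls.** $O(L\log\log K)$ calls suffice for every $H$. The leading term of the regret is $\widetilde O(\sqrt{L(D+L)}\,H^{3/2}\sqrt T)$, which is no larger than the bound of Zhu et al.

### 1.1 Related work

**Algorithms with few oracle calls.** The surprise bound is due to Foster et al. (2018). Wang et al. (2020) and Kong et al. (2021) use the same completeness assumption together with the eluder dimension. Simchi-Levi and Xu (2022) solve contextual bandits with $O(\log\log T)$ regressions. Qian et al. (2024) and Hu et al. (2026) obtain $O(H\log\log T)$ estimation calls in model-based settings without a surprise bound. Huang et al. (2026) count supervised learning calls in low-rank MDPs and use $H$ of them for planning. These last three bounds, like that of Zhu et al., grow linearly with $H$.

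**Lower bounds.** Hazan and Koren (2016) and Attias et al. (2026) prove oracle lower bounds for adversarial online learning. The exponent $1/(2-2^{1-J})$, our epoch lengths and the use of one signal strength per epoch come from batched bandits (Perchet et al., 2016; Gao et al., 2019). Batch lower bounds do not apply here, because a bound on ERM calls does not limit policy updates.

**Techniques.** Greedy play under diverse contexts is studied by Bastani et al. (2021), and our analysis of plain greedy LSVI is routine. The horizon-free algorithm draws on randomized range finding (Halko et al., 2011), the determinant potential (Abbasi-Yadkori et al., 2011), reward shaping (Ng et al., 1999) and recentered value iteration (Sidford et al., 2018). Parr et al. (2007) grow a feature set from Bellman errors. Modi et al. (2021) learn low-rank representations greedily, with an iteration count polynomial in the inverse accuracy. Our number of calls per epoch does not depend on the accuracy.

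## 2 Preliminaries

We consider an episodic MDP $(\mathcal S,\mathcal A,H,P,r,\mu)$ with countable $\mathcal S$, finite $\mathcal A$ and $H\ge2$. As in Zhu et al., the kernel $P$ and the deterministic reward $r\in[0,1]$ are unknown and do not depend on the step, while $K$ is known. Write $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$. Let $Q_h^*,V_h^*$ be the optimal value functions and let $\mathrm{gap}_h(s,a)=V_h^*(s)-Q_h^*(s,a)$. The expected regret is
$$\mathbb E\,\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\sum_{h=1}^H\mathrm{gap}_h(s_h^k,a_h^k).$$

**Oracle model.** An ERM call submits a finite list of triples $(s_i,a_i,y_i)$. The answer is a minimizer of $\sum_i(f(s_i,a_i)-y_i)^2$ over $\mathcal F$, which we assume exists. Ties are broken arbitrarily. The algorithm can evaluate any answer at any time and has no other access to $\mathcal F$.

A state is *touched* when it is visited, appears in a call, or is used in an evaluation. A *$(B,M)$-algorithm* always makes at most $B$ calls and touches at most $M$ states. All other computation is free.

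**Additional notation.** Let $\|g\|_\nu^2=\mathbb E_\nu g^2$, and let $\mathrm{clip}$ denote truncation to $[-1,1]$. For an integer $J\ge1$ define
$$R_J=K^{1/(2-2^{1-J})},\qquad t_j=\big\lceil R_J^{\,2-2^{1-j}}\big\rceil\quad(0\le j\le J).$$
Then $t_0=1$, $t_J=K$, and
$$R_J/\sqrt2\le t_j/\sqrt{t_{j-1}}\le2R_J,\qquad K^{2^{-J-1}}\le R_J/\sqrt K\le K^{2^{-J}}.\tag{1}$$

## 3 Algorithm

### 3.1 Assumptions

We use the assumptions of Zhu et al., except that we need no cover of $\mathcal S\times\mathcal A$. Functions in $\mathcal F$ take values in $[0,H+1]$. The number $D\ge1$ and the positive integer $L$ are known.

**Assumption 1 (Bellman completeness).** For every $V:\mathcal S\to[0,H]$, the function $f_V=r+PV$ lies in $\mathcal F$.

**Assumption 2 (Covering number).** Some subset of $\mathcal F$ of size at most $e^D$ is a $(1/K)$-cover of $\mathcal F$ in the sup norm.

**Assumption 3 (Surprise bound).** If $\nu$ is the law of $(s_h,a_h)$ for any policy and any step $h$, then $\|f-f'\|_\infty^2\le L\|f-f'\|_\nu^2$ for all $f,f'\in\mathcal F$.

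Although $\mathcal F$ may be highly nonlinear, these assumptions force $P$ to have low rank. The dimension argument below is Grothendieck's (Rudin, 1991, Theorem 5.2).

**Proposition 3.1.** *Let $U=\{PV:V\text{ bounded}\}$ and let $\nu$ be as in Assumption 3. Then $\|g\|_\infty^2\le L\|g\|_\nu^2$ on $U$. Every $\nu$-orthonormal family $(g_i)$ in $U$ satisfies $\sum_ig_i^2\le L$ pointwise. In particular, $\dim U\le L$.*

*Proof.* A bounded $V$ is a multiple of $V_+-V_-$ for some $V_\pm:\mathcal S\to[0,H]$. So $PV$ is a multiple of $f_{V_+}-f_{V_-}$, which gives the first claim. Applying it to $g=\sum_ig_i(s,a)g_i$ at the point $(s,a)$ gives the second. Integrating against $\nu$ gives the third. ∎

The space $U$ is unknown, and the algorithm can find its elements only approximately.

### 3.2 Algorithm

**Algorithm 1** (input: an integer $J\ge2$).

1. Play uniformly for $t_1$ episodes. Let $\hat r$ be the ERM answer on their first-step triples $(s,a,r)$.
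2. Let $\pi^1$ be uniform. For $j=1,\dots,J$, stopping once $K$ episodes have been played in total:
   - Play $\pi^j$ for $t_j$ episodes and keep the first transition $(s,a,r,s')$ of each.
   - If $j<J$, compute $\pi^{j+1}$ from these transitions. Use plain LSVI if $H-1\le363L$, and sketched LSVI otherwise.

Given the past, the transitions of an epoch are i.i.d., and the law $\nu$ of $(s,a)$ is covered by Assumption 3.

#### 3.2.1 Plain LSVI

Set $f_H=\hat r$. For $h=H-1,\dots,1$, let $f_h$ be the ERM answer for the labels $r+V_{h+1}(s')$, where $Q_h=\min\{f_h,H-h+1\}$ and $V_h=\max_aQ_h$. Return the greedy policy. This takes $H-1$ calls.

#### 3.2.2 Sketched LSVI

Put $q=121L$, $\iota=\ln(2LK)$ and $\lambda=\sqrt{6\iota}$. A *slice* is a block of transitions from the current epoch. For slices of size $n$, and a large absolute constant $C_0$, put
$$\varepsilon=C_0\sqrt{(D+L\iota)/n},\qquad\eta=\sqrt q\,\varepsilon,\qquad\gamma=22\lambda H^{3/2}\sqrt L\,\eta^{3/4}.$$
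We use two operations. Each runs on one slice, and its input functions of the state take values in $[-1,1]$.

- **Probe**$(W_1,\dots,W_H)$. Draw $\omega\sim N(0,I_H)$ and set $W=\sum_h\omega_hW_h/(\lambda\sqrt H)$. Let $f$ be the ERM answer for the labels $r+\frac H2(1+\mathrm{clip}\,W(s'))$. Return $u=\frac2H(f-\hat r)-1$. The *target* of this probe is $g=PW\in U$.
- **Fit**$(W;u_1,\dots,u_k)$. Return $\sum_i\hat c_iu_i$, where $\hat c$ minimizes
$$\frac1n\sum_{(s,a,s')}\Big(W(s')-\sum_ic_iu_i(s,a)\Big)^2+\eta^2\|c\|_2^2.$$

Probe makes one ERM call. Fit solves a linear system of size $k\le q$ and makes no call.

**Algorithm 2: Plan**$(\tilde r_1,\dots,\tilde r_H)$, for known reward functions $\tilde r_h$.

1. Split the data into $q(H+1)$ equal slices, one for each operation below.
2. For pass $i=1,\dots,q$:
   - Set $W_{H+1}=0$. For $h=H,\dots,1$, set $Q_h^i=\tilde r_h+\mathrm{Fit}(W_{h+1};u_1,\dots,u_{i-1})$ and $W_h=\mathrm{clip}\max_aQ_h^i$.
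   - Set $u_i=\mathrm{Probe}(W_2,\dots,W_{H+1})$.
3. For each $h$, return a pointwise median of $Q_h^1,\dots,Q_h^q$.

**Algorithm 3: Sketched LSVI.** Split the data into four equal parts. Below, $\gamma$ refers to the slices inside Plan. If those slices are empty, return any policy.

1. On part 1, compute $\bar Q=2H\cdot\mathrm{Plan}(\frac{\hat r}{2H},\dots,\frac{\hat r}{2H})$. Put $\bar V_h=\max_a\bar Q_h$ and $\bar V_{H+1}=0$.
2. Put $W_h=\mathrm{clip}\frac{\bar V_h-\bar V_{h+1}}2$. Run $\mathrm{Probe}(W_1,\dots,W_H)$ a total of $q$ times, each on all of part 2, to obtain $u_1,\dots,u_q$. On all of part 3, compute $b_h=2H\cdot\mathrm{Fit}(\mathrm{clip}\frac{\bar V_h}{2H};u_1,\dots,u_q)$ for each $h\le H$. Put $b_{H+1}=0$.
3. On part 4, run Plan with $\tilde r_h=(\hat r+b_{h+1}-\bar V_h)/(5H\gamma)$. Return the greedy policy.

Algorithm 3 makes $3q=363L$ calls. Algorithm 1 touches only visited states and runs in polynomial time given the oracle.

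## 4 Theoretical results

**Theorem 1 (Lower bound).** *Let $H\ge2$, $L\ge40$, $J,M\ge1$ and $K\ge8^{2^J}$, and put $d=\min\{H-1,\lfloor L/40\rfloor\}$. There is a family of instances, each consisting of an MDP, a class $\mathcal F$ and an exact ERM oracle, with the following properties.*

- *The instances have two actions and a common state space with $\ln|\mathcal S|=O(\ln(2JdM))$.*
- *They satisfy Assumptions 1–3 with $D=J\ln(4J^2d)+(d+1)\ln(1+HK)$.*
- *Every $(Jd,M)$-algorithm satisfies, on some instance and for an absolute constant $c>0$,*
$$\mathbb E\,\mathrm{Reg}(K)\ge\frac{c\,R_J}{J^2d^6\sqrt H}-Jd.$$

*Proof sketch.* The full proof is in Appendix A.

- **Step 1: Hidden features at $J$ scales.** At scale $j$, the optimal action depends on a random feature vector of amplitude about $t_{j-1}^{-1/2}$. The class contains the true feature map and many decoys.
- **Step 2: Early calls miss.** During the first $t_{j-1}$ episodes, the data do not identify the true map at scale $j$. The answers therefore contain decoys.
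- **Step 3: Each scale needs $d$ calls.** At a new state, an answer reveals one linear measurement of the feature vector. The optimal actions at different steps depend on $d$ linearly independent measurements. Learning the reward costs one more call.

**Theorem 2 (Upper bound).** *Under Assumptions 1–3, Algorithm 1 makes at most $1+(J-1)\min\{H-1,363L\}$ ERM calls, and*
$$\mathbb E\,\mathrm{Reg}(K)\le O\Big(JH^2\sqrt{L\iota(D+L\iota)}\Big)R_J+J\cdot\mathrm{poly}(H,L,D,\iota)\,R_J^{3/4}.$$

*Proof sketch.* The full proof is in Appendices B and C.

- **Step 1: A coarse solution.** If the current probes represent some backup poorly, a random combination of all $H$ backups detects this. We ask Plan only for accuracy about $\eta^{3/4}$. Each detection then multiplies a determinant by a power of $1/\eta$, which can happen only $O(L)$ times.
- **Step 2: Accurate backups.** The $H$ coarse value functions are now fixed. Since $\dim U\le L$, another $O(L)$ probes recover all their backups at the statistical rate.
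- **Step 3: Correction.** After shaping, the remaining problem has values of order $\eta^{3/4}$. Solving it coarsely leaves an error of order $\eta^{3/2}$, below the statistical error.

For $J=\lceil\log_2\log_2K\rceil$, (1) gives $R_J\le2\sqrt K$. The leading term in Theorem 2 is then $\widetilde O(\sqrt{L(D+L)}\,H^{3/2}\sqrt T)$.

**Corollary 3.** *Fix $H\ge2$ and $L\ge40$, and let $K\to\infty$. Consider algorithms that touch $\mathrm{poly}(K,D,|\mathcal A|,\ln|\mathcal S|)$ states.*

*(a) For regret $\mathrm{poly}(D,|\mathcal A|,\ln|\mathcal S|,\ln K)\sqrt K$, it is necessary to make $(d-o(1))\log_2\ln K$ calls in the worst case, and $(\min\{H-1,363L\}+o(1))\log_2\ln K$ calls suffice.*

*(b) If $L\ge40(H-1)$, both constants in (a) equal $H-1$. Moreover, for each fixed budget $B\ge1$, the optimal regret is $R_{\lceil B/(H-1)\rceil}$ up to factors polynomial in $D$ and $\ln K$.*

*Proof.* Take $M=K^C$ in Theorem 1, with $C$ large enough for the algorithm at hand. For (a), take $J=\lfloor\log_2\ln K-2\log_2\ln\ln K\rfloor$. Then $K\ge8^{2^J}$ and, by (1), $R_J\ge\sqrt K\exp((\ln\ln K)^2/2)$. Since $D$ and $\ln|\mathcal S|$ are $O(\ln K)$, more than $Jd$ calls are needed. Sufficiency follows from Theorem 2.

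For (b), $J=\lceil B/(H-1)\rceil$ satisfies $1+(J-1)(H-1)\le B\le Jd$, so both theorems apply. When $J=1$, the upper bound is the trivial $HK$. ∎

**Remark.** Theorem 1 uses only that the oracle selects a parameter of $\mathcal F$ from the query and the values of the class at the queried states. It therefore also covers weighted regression, other losses, and width computations counted as two calls. Some restriction on access is unavoidable, since an algorithm given all of $\mathcal F$ and free computation needs no oracle.

## 5 Time-inhomogeneous MDPs

Zhu et al. note that their analysis extends to kernels $P_h$ that depend on the step. Assumption 1 then requires $r+P_hV\in\mathcal F$ for every $h$. In this setting the factor $H$ is necessary even for a constant surprise bound.

**Theorem 4.** *Let $H\ge2$, $J,M\ge1$, $K\ge8^{2^J}$ and $B<J(H-1)$. There is a family of time-inhomogeneous instances with two actions, $L=40$, $D=O(J\ln(JHK))$ and $\ln|\mathcal S|=O(\ln(JHM))$, on which every $(B,M)$-algorithm has worst-case expected regret at least $cR_J/(J^2\sqrt H)-B$.*

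The proof is in Appendix D.

## 6 Conclusion

Under the assumptions of Zhu, Wang and Lee, $\widetilde O(\sqrt T)$ regret costs $\Theta(\min\{H,L\}\log\log K)$ ERM calls. One regression per step is optimal when $L$ is at least a constant multiple of $H$. For longer horizons, regressions can be shared across steps. We have not determined the best constant in front of $L$, and our two regret bounds do not match in their polynomial prefactors.

## Appendix A Proof of Theorem 1

### A.1 The instances

Put $m=d+1$, $B=Jd$, $N=4JB$ and
$$\beta_j=\frac1{4J\sqrt{Ht_{j-1}}}\qquad(j\in[J]).$$
We have $t_j/t_{j-1}\ge\frac12K^{1/(2^J-1)}\ge4$. Hence $\beta_{j+1}\le\beta_j/2$ and $\sum_j\beta_j\le1/2$.

Let $E\subset\mathbb R^{\mathbb Z_m}$ be the space of vectors with coordinate sum zero. Let $e_1,\dots,e_d$ be an orthonormal basis of $E$, and let $\Pi$ be the orthogonal projection onto $E$.

**States and actions.** The actions are $a=\pm1$. A state consists of a *position* $z\in\mathbb Z_m$, initially uniform, and a *context*, drawn independently at every step.

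- With probability $1/2$, the context is a uniform *signal context* $(i,y)\in[d]\times\mathbb F_2^p$, where $p=\lceil\log_2(JN+1)\rceil$.
- Otherwise it is a uniform *decision context* $(j,x)\in[J]\times[2M]$.

Fix distinct nontrivial characters $\chi_{j,c}:\mathbb F_2^p\to\{\pm1\}$ for $(j,c)\in[J]\times[N]$. They are orthonormal and have mean zero.

**Hidden variables.** For each decision context $(j,x)$ and each $c\in[N]$, draw an independent *hidden vector*
$$\Phi_c(j,x)=(\xi_c(j,x),\phi_c(j,x))$$
uniformly from the unit sphere of $\mathbb R\oplus E$. Independently, draw $\theta$ uniformly from $\Theta=\{\theta\in[N]^J:\theta_1=1\}$.

**Transitions and rewards.** Define $\psi_\theta\in E$ by
$$\psi_\theta=\begin{cases}\sum_j\beta_j\chi_{j,\theta_j}(y)\,e_i&\text{at a signal context }(i,y),\\ a\beta_j\phi_{\theta_j}(j,x)&\text{at a decision context }(j,x).\end{cases}$$
Then $\|\psi_\theta\|_2\le1/2$. The next position is $z'$ with probability
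$$\Big(1-\frac1m\Big)\mathbb 1[z'=z-1]+\frac{1+\psi_\theta(z')}{m^2}.$$
The reward is $\frac14+\frac12\mathbb 1[z=0]$, plus $a\beta_1\xi_1(1,x)/m^2$ at decision contexts $(1,x)$. It lies in $[0,1]$ and does not depend on $\theta$.

**Class and oracle.** The class $\mathcal F$ consists of the functions
$$f_{\theta',v}=r+\Big(1-\frac1m\Big)v(z-1)+\frac{\langle v,\mathbf 1+\psi_{\theta'}\rangle}{m^2},\qquad\theta'\in\Theta,\ v\in[0,H]^{\mathbb Z_m}.$$
The oracle uses the lexicographically first minimizer $(\theta',v)$. This parameter depends only on the query and the hidden vectors of the queried contexts.

### A.2 Analysis of the instances

**Lemma A.1.** *Every instance satisfies Assumptions 1–3, with the stated $D$ and surprise bound at most $40d$.*

*Proof.* If $v(z)$ is the average of $V(z,\cdot)$ over contexts, then $r+PV=f_{\theta,v}$. This gives Assumption 1, and it shows that every member of $\mathcal F$ takes values in $[0,H+1]$. The map $v\mapsto f_{\theta',v}$ is 1-Lipschitz in the sup norm, so $\mathcal F$ has a $(1/K)$-cover of size $N^J(1+HK)^m$.

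Under any policy, each position has probability at least $1/(2m)$ at each step. This follows by induction from $(1-\frac1m)\frac1{2m}+\frac1{2m^2}=\frac1{2m}$.

Take two members with parameters $(\theta',v')$ and $(\theta'',v'')$. Their difference has the form $G(z)+X/m^2$, where $X=\langle v',\psi_{\theta'}\rangle-\langle v'',\psi_{\theta''}\rangle$. Put
$$\sigma_j^2=\begin{cases}\|\Pi v'-\Pi v''\|_2^2&\text{if }\theta'_j=\theta''_j,\\ \|\Pi v'\|_2^2+\|\Pi v''\|_2^2&\text{otherwise,}\end{cases}\qquad\Sigma^2=\sum_j\beta_j^2\sigma_j^2.$$
At every context, $|X|\le\sqrt2\sum_j\beta_j\sigma_j$. Split this sum according to the two cases. Each part is at most twice its first term, so $|X|\le4\Sigma$.

On signal contexts, $X$ depends on neither the action nor the position, and it has mean zero and second moment $\Sigma^2/d$. The mean squared difference is therefore at least
$$\frac{\|G\|_\infty^2}{4m}+\frac{\Sigma^2}{2dm^4}.$$
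By Cauchy–Schwarz, $(\|G\|_\infty+4\Sigma/m^2)^2$ is at most $4m+32d\le40d$ times this quantity. ∎

Define $\ell_j(v)=(\mathbb 1[j=1],\Pi v)$. It lies in $E_j$, where $E_1=\mathbb R\oplus E$ and $E_j=\{0\}\oplus E$ for $j\ge2$. At a decision context $(j,x)$,
$$f_{\theta',v}=(\text{a function of }z\text{ and }v)+\frac{a\beta_j}{m^2}\big\langle\ell_j(v),\Phi_{\theta'_j}(j,x)\big\rangle.\tag{2}$$
Let $v_h(z)$ be the average of $V_h^*(z,\cdot)$ over contexts, so that $Q_h^*=f_{\theta,v_{h+1}}$.

**Lemma A.2.** *The vectors $\ell_j(v_{h+1})$ do not depend on the hidden variables. For every unit vector $w\in E_j$, there is a step $h$ with*
$$|\langle\ell_j(v_{h+1}),w\rangle|\ge\frac1{23d},\qquad\|\ell_j(v_{h+1})\|_2\le\sqrt m.$$

*Proof.* The Bellman equation gives $v_h(z)=\frac12\mathbb 1[z=0]+(1-\frac1m)v_{h+1}(z-1)$ plus a term independent of $z$. This proves the first claim. It also shows that, for $0\le k\le d\le H-1$ and up to an additive constant,
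$$v_{H+1-k}(z)=\frac12\sum_{i<k}\Big(1-\frac1m\Big)^i\mathbb 1[z=i].$$
For these $k$, the squared norm of $\ell_j(v_{H+1-k})$ is at most $1+d/4\le m$.

Write $w=(w_0,w')$ and $\sigma=\max_{0\le k\le d}|\langle\ell_j(v_{H+1-k}),w\rangle|$. Then $|w_0|\le\sigma$: take $k=0$ if $j=1$, and note that $w_0=0$ otherwise. Subtracting consecutive inner products and using $(1-1/m)^{m-1}\ge e^{-1}$ gives $|w'(i)|\le11\sigma$ for $i<d$. Since $w'$ sums to zero, $|w'(d)|\le11d\sigma$. Thus $1\le\|w\|_1\le23d\sigma$. ∎

### A.3 Analysis of an arbitrary algorithm

Assign a call made between episodes to the following episode. An answer with parameter $(\theta',v)$ is a *$j$-hit* if $\theta'_j=\theta_j$.

**Lemma A.3.** *For $j\ge2$, the probability of a $j$-hit during the first $t_{j-1}$ episodes is at most $1/(2J)$.*

*Proof.* Fix all hidden vectors and all coordinates of $\theta$ except $\theta_j$. Let $\mathbb P_c$ be the law of these episodes when $\theta_j=c$. The rewards and the oracle do not depend on $c$.

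Changing $c$ moves $\psi_\theta$ by at most $2\beta_j$ in Euclidean norm, and each next position has probability at least $1/(2m^2)$. So one transition has KL divergence at most its $\chi^2$-divergence, which is at most $8\beta_j^2/m^2\le2\beta_j^2$. The chain rule and Pinsker's inequality give
$$\mathrm{TV}(\mathbb P_c,\mathbb P_1)\le\beta_j\sqrt{Ht_{j-1}}=\frac1{4J}.$$
Let $A_c$ be the event that some answer in these episodes has $\theta'_j=c$. Then $\sum_c\mathbb P_1(A_c)\le B$, so $\frac1N\sum_c\mathbb P_c(A_c)\le\frac BN+\frac1{4J}=\frac1{2J}$. ∎

Divide the episodes into windows $I_1=[1,t_1]$ and $I_j=(t_{j-1},t_j]$ for $j\ge2$. Call an episode $k\in I_j$ *deficient* if fewer than $\dim E_j$ answers from earlier episodes are $j$-hits.

**Lemma A.4.** *For $k\in I_j$, the expected regret of episode $k$ is at least*
$$\Omega\Big(\frac{\beta_j}{Jd^6}\Big)\Pr(k\text{ is deficient})-\Pr(k\text{ contains a call}).$$

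*Proof.* Generate the hidden vectors of a context when it is first touched. This is valid because transitions, rewards, evaluations and the oracle's choice use only touched contexts.

Condition on $\theta$, the algorithm's random seed and everything generated before episode $k$. This determines the parameters of all earlier answers. Suppose that $k$ is deficient. Choose a unit vector $w\in E_j$ orthogonal to $\ell_j(v)$ for every earlier $j$-hit $(\theta',v)$. Choose $h$ by Lemma A.2 and put $\ell=\ell_j(v_{h+1})$.

Whatever happens before step $h$, the context at that step is an untouched decision context $(j,x)$ with probability at least $1/(4J)$. In that case $\Phi=\Phi_{\theta_j}(j,x)$ is uniform on the sphere, independently of the past and of all other hidden vectors. By (2),
$$\mathrm{gap}_h(s_h,a)=\frac{\beta_j}{m^2}\big(|\langle\ell,\Phi\rangle|-a\langle\ell,\Phi\rangle\big)\le1.$$

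Let $\tilde a=a_h$ if no call precedes this action in episode $k$, and let $\tilde a=1$ otherwise. Until it makes a call or acts, the algorithm sees $\Phi$ only by evaluating answers from earlier episodes. By (2), these values do not change when $\Phi$ is reflected across $w^\perp$. So $\tilde a$ is invariant under this reflection, and $\mathbb E[\tilde a\langle w,\Phi\rangle]=0$.

Let $\ell_\perp=\ell-\langle\ell,w\rangle w$ and $\kappa=\mathbb E|\langle w,\Phi\rangle|\ge\mathbb E\langle w,\Phi\rangle^2=1/m$. Then
$$\mathbb E\big[|\langle\ell,\Phi\rangle|-\tilde a\langle\ell,\Phi\rangle\big]\ge\kappa\big(\|\ell\|_2-\|\ell_\perp\|_2\big)\ge\frac{\kappa\langle\ell,w\rangle^2}{2\|\ell\|_2}=\Omega(d^{-7/2}).$$
Hence the expected gap of $\tilde a$ is $\Omega(\beta_j/d^6)$. Finally, $a_h=\tilde a$ unless episode $k$ contains a call, and the two gaps differ by at most 1. ∎

*Proof of Theorem 1.* By Lemma A.3, with probability at least $1/2$, no $j$-hit precedes $I_j$ for any $j$. Since $\sum_j\dim E_j=Jd+1>B$, some window $I_j$ contains fewer than $\dim E_j$ calls. On this event, every episode of that window is deficient. Summing Lemma A.4 over episodes gives
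$$\mathbb E\,\mathrm{Reg}(K)\ge\Omega\Big(\frac1{Jd^6}\Big)\min_j\beta_j|I_j|-B.$$
Since $|I_j|\ge3t_j/4$, (1) gives $\beta_j|I_j|=\Omega(R_J/(J\sqrt H))$. The bound holds on average over the hidden variables, so it holds for some instance. ∎

## Appendix B Analysis of the subroutines

Throughout, slices have size $n\le K$ with $\varepsilon\le1$. Each operation runs on a slice that is independent of its inputs.

**Lemma B.1 (Reward).** *If $t_1\ge2L(D+\ln K)$, then with probability at least $1-1/K$,*
$$\|\hat r-r\|_\infty\le3\sqrt L/K.\tag{3}$$

*Proof.* Since $r=f_0\in\mathcal F$, the answer $\hat r$ equals $r$ on the sample. For $f$ in the cover, Assumption 3 implies $|f-r|\ge\|f-r\|_\infty/\sqrt{2L}$ with probability at least $1/(2L)$. Except with probability $e^{D-t_1/(2L)}$, every such $f$ has a sample point with this property. Taking $f$ within $1/K$ of $\hat r$ gives $\|f-r\|_\infty\le\sqrt{2L}/K$. ∎

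From now on, fix $\hat r$ satisfying (3).

**Lemma B.2 (Regression).** *Let $\mathcal V$ be a fixed set of functions $\mathcal S\to[0,H]$ with a $(1/K)$-cover of size at most $e^D$. With probability at least $1-1/K$, for all $V\in\mathcal V$, every ERM answer $f$ for the labels $r+V(s')$ satisfies $\|f-f_V\|_\nu\le H\varepsilon/6$.*

*Proof.* Let $y=r+V(s')$ and $X=(f-y)^2-(f_V-y)^2$. Then $|X|\le(H+1)^2$, $\mathbb EX=\|f-f_V\|_\nu^2$ and $\mathbb EX^2\le4(H+1)^2\mathbb EX$. Write $\bar X$ for the sample mean. Bernstein's inequality and a union bound over the two covers give
$$\mathbb EX\le2\bar X+O(H^2(D+\iota)/n).$$
Moving $f$ and $V$ by $1/K$ changes $X$ by $O(H/K)$, so the bound extends to all $f$ and $V$. An ERM answer has $\bar X\le0$ because $f_V\in\mathcal F$. ∎

Call a probe $u$ with target $g$ *accurate* if $\|u-g\|_\nu\le\varepsilon$, $\|u-g\|_\infty\le\sqrt L\varepsilon$ and $\|g\|_\nu\le2$.

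**Lemma B.3 (Probe).** *A probe is accurate with probability at least $1-2/K$.*

*Proof.* With $V=\frac H2(1+\mathrm{clip}\,W)$, we have
$$u-g=\tfrac2H(f-f_V)+\tfrac2H(r-\hat r)+P(\mathrm{clip}\,W-W).$$
Given $\omega$, Lemma B.2 bounds the $\nu$-norm of the first term by $\varepsilon/3$. By (3), the second term is at most $\varepsilon/3$ everywhere.

Each $W(s')$ is a centered Gaussian with variance at most $\lambda^{-2}$, so
$$\mathbb E_\omega(\mathrm{clip}\,W(s')-W(s'))^2\le4\lambda^{-2}e^{-\lambda^2/2}\le K^{-3}.$$
By Jensen's and Markov's inequalities, the third term has $\nu$-norm at most $1/K\le\varepsilon/3$ with probability at least $1-1/K$. This also gives $\|g\|_\nu\le2$. The sup-norm bound follows from Assumption 3 for the first term and Proposition 3.1 for the third. ∎

Given targets $g_1,\dots,g_k$, define a norm $\rho$ on $U$ by
$$\rho(g)^2=\min_c\Big\{\Big\|g-\sum_ic_ig_i\Big\|_\nu^2+\eta^2\|c\|_2^2\Big\}=\langle g,\Lambda^{-1}g\rangle_\nu,\qquad\Lambda=I+\eta^{-2}\sum_ig_i\otimes g_i.$$

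**Lemma B.4 (Fit).** *If $k\le q$ and $u_1,\dots,u_k$ are accurate, then with probability at least $1-1/K$,*
$$\|\mathrm{Fit}(W;u_1,\dots,u_k)-PW\|_\infty\le11\sqrt L\,(\rho(PW)+\varepsilon).$$

*Proof.* Write $g=PW$, and let $\|\cdot\|_n$ be the root mean square on the slice.

We use the matrix Chernoff bound (Tropp, 2012). For $n$ i.i.d. vectors in $\mathbb R^p$ with second moment $I$ and squared norm at most $L$, the empirical second moment has spectrum in $[1/2,2]$ except with probability $2pe^{-n/(8L)}$. By Proposition 3.1, this applies to an orthonormal basis of $U$. The scalar Chernoff bound gives $\Pr(\|u_i-g_i\|_n>2\varepsilon)\le e^{-2n/L}$. Since $n\ge C_0^2L\iota$, with probability at least $1-1/(2K)$,
$$\tfrac12\|\cdot\|_\nu^2\le\|\cdot\|_n^2\le2\|\cdot\|_\nu^2\ \text{ on }U,\qquad\|u_i-g_i\|_n\le2\varepsilon\ \text{ for all }i.\tag{4}$$

Let $A$ be the $(n+k)\times k$ matrix with entries $u_i(s_t,a_t)/\sqrt n$ stacked above $\eta I$, and let $\Pi_A$ project onto its range. Let $\mathbf g$ and $\boldsymbol\zeta$ have entries $g(s_t,a_t)/\sqrt n$ and $(W(s'_t)-g(s_t,a_t))/\sqrt n$, each padded with $k$ zeros. Then $A\hat c=\Pi_A(\mathbf g+\boldsymbol\zeta)$. Put $x=\|\sum_i\hat c_iu_i-g\|_n$ and $y=\eta\|\hat c\|_2$. By Pythagoras,
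$$x^2+y^2=\min_c\Big\{\Big\|\sum_ic_iu_i-g\Big\|_n^2+\eta^2\|c\|_2^2\Big\}+\|\Pi_A\boldsymbol\zeta\|_2^2.$$
By (4) and $\varepsilon\|c\|_1\le\eta\|c\|_2$,
$$\Big\|\sum_ic_iu_i-g\Big\|_n\le\sqrt2\,\Big\|\sum_ic_ig_i-g\Big\|_\nu+2\eta\|c\|_2,$$
so the minimum is at most $7\rho(g)^2$. Given the pairs $(s_t,a_t)$, apply Hoeffding's inequality along an orthonormal basis of the range of $A$. This gives $\|\Pi_A\boldsymbol\zeta\|_2\le\varepsilon$ except with probability $2qe^{-n\varepsilon^2/(2q)}\le1/(2K)$. Hence $x^2+y^2\le7\rho(g)^2+\varepsilon^2$.

The function $\sum_i\hat c_ig_i-g$ lies in $U$ and has empirical norm at most $x+2y$. So its sup norm is at most $\sqrt{2L}(x+2y)$. Also $\|\sum_i\hat c_i(u_i-g_i)\|_\infty\le\sqrt L\,y$. Adding these bounds and applying Cauchy–Schwarz proves the lemma. ∎

**Lemma B.5 (Plan).** *Let $\tilde Q_h,\tilde V_h$ be the optimal value functions for $(P,\tilde r)$. Suppose $\|\tilde V_h\|_\infty\le1$ for all $h$ and $\eta\le2^{-31}$. With probability at least $1-\eta^2-q(H+2)/K$, the output of Plan is within $\gamma$ of $\tilde Q_h$ in sup norm for every $h$.*

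*Proof.* Except with probability $q(H+2)/K$, all probes are accurate and all fits satisfy Lemma B.4. Let $\rho_i$ be the norm defined by the first $i-1$ targets, and put $\tau=\lambda\sqrt H\eta^{3/4}\ge\varepsilon$. Call pass $i$

- *good* if $\rho_i(PW_h)\le\tau$ for all $h\ge2$;
- *productive* if $\rho_i(g_i)>\eta^{7/8}$;
- *unlucky* if it is neither.

In a good pass, each fit has error at most $22\sqrt L\tau$. Clipping does not increase the distance to $\tilde V_h$, so backward induction gives $\|Q_h^i-\tilde Q_h\|_\infty\le22H\sqrt L\tau=\gamma$.

Pass $i$ multiplies $\det\Lambda$ by $1+\rho_i(g_i)^2/\eta^2$, which exceeds $\eta^{-1/4}$ if the pass is productive. Since $\dim U\le L$ and $\|g_i\|_\nu\le2$, the AM–GM inequality bounds the final determinant by $(1+4q/(L\eta^2))^L\le\eta^{-3L}$. So at most $12L$ passes are productive.

Suppose pass $i$ is not good, and choose $h$ with $\rho_i(PW_h)>\tau$. Condition on the past and on all Gaussian coefficients of the probe except that of $W_h$. By the triangle inequality, two values of this coefficient that both give $\rho_i(g_i)\le\eta^{7/8}$ differ by at most $2\eta^{7/8}\lambda\sqrt H/\tau=2\eta^{1/8}$. Thus each pass is unlucky with conditional probability at most $\eta^{1/8}$. The probability of at least $48L$ unlucky passes is at most $2^q\eta^{6L}\le\eta^2$.

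Outside these events, fewer than $60L<q/2$ passes fail to be good. The median is then within $\gamma$ of $\tilde Q_h$ at every point. ∎

## Appendix C Analysis of the main algorithm

**Lemma C.1 (One epoch).** *Given (3) and $n\le K$ transitions, both versions of LSVI return a policy $\pi$ with*
$$\mathbb E\|V_1^*-V_1^\pi\|_\infty\le O\Big(H^2\sqrt{L\iota(D+L\iota)/n}\Big)+\mathrm{poly}(H,L,D,\iota)\,n^{-3/4}.$$

*Proof.* The left side is at most $H$, so we may assume that $n$ exceeds any fixed polynomial in $H,L,D,\iota$.

*Plain LSVI.* For each $h<H$, apply Lemma B.2 to $\{\min(H-h,\max_af):f\in\mathcal F\}$. Together with Assumption 3 and (3), this bounds every residual $\|Q_h-r-PV_{h+1}\|_\infty$ by $H\sqrt L\varepsilon/6$, except with probability $H/K$. By backward induction, $V_1$ is within the sum of the residuals of both $V_1^*$ and $V_1^\pi$. This proves the claim.

*Sketched LSVI.* Let $\eta,\gamma$ refer to the slices inside Plan, and let $\varepsilon_1\le\eta$ be the value of $\varepsilon$ for a whole part. We may assume $\eta\le2^{-31}$ and $6H\gamma\le1$. Note also that $3\sqrt L/K\le\gamma$.

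**Step 1.** Since $|\hat r|\le2$, Lemma B.5 applies. With (3), it gives $\|\bar V_h-V_h^*\|_\infty\le3H\gamma$ for all $h$. Condition on an outcome of part 1 for which this holds. Because $P$ and $r$ do not depend on the step, $0\le V_h^*-V_{h+1}^*\le1$. So clipping changes neither $(\bar V_h-\bar V_{h+1})/2$ nor $\bar V_h/(2H)$.

**Step 2.** Define $G:\mathbb R^H\to U$ by $G\omega=\sum_h\omega_hPW_h$. Then $P\bar V_h/(2H)=Gx_h$, where $x_h$ has entries $\mathbb 1[h'\ge h]/H$. In particular, $\|x_h\|_2^2\le1/H$.

Let the columns of $Z$ be an orthonormal basis of $(\ker G)^\perp$, whose dimension $p$ is at most $L$. If $\omega^1,\dots,\omega^q$ are the Gaussian vectors of the probes, then $\Gamma=Z^{\mathsf T}[\omega^1\cdots\omega^q]$ is a $p\times q$ standard Gaussian matrix. The coefficients
$$c=\lambda\sqrt H\,\Gamma^{\mathsf T}(\Gamma\Gamma^{\mathsf T})^{-1}Z^{\mathsf T}x_h$$
satisfy $\sum_ic_ig_i=Gx_h$. (If $p=0$, take $c=0$.)

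For fixed $y\ne0$, the ratio $\|y\|_2^2/(y^{\mathsf T}(\Gamma\Gamma^{\mathsf T})^{-1}y)$ has law $\chi^2_{q-p+1}$ (Muirhead, 1982, Section 3.2). Hence $\rho(Gx_h)^2\le q\varepsilon_1^2\|c\|_2^2$ is stochastically at most $q\lambda^2\varepsilon_1^2/\chi^2_{q-p+1}$. Since $\mathbb E(\chi^2_k)^{-4}=\prod_{i=1}^4(k-2i)^{-1}$ for $k>8$, we obtain $\mathbb E\rho(Gx_h)^8=O((\lambda\varepsilon_1)^8)$.

Put $Y=22H\sqrt L\sum_h(\rho(Gx_h)+\varepsilon_1)$. By Lemmas B.3 and B.4,
$$\sum_h\|b_h-P\bar V_h\|_\infty\le Y$$
except with probability $(2q+H)/K$. Minkowski's and Markov's inequalities give
$$(\mathbb EY^8)^{1/8}=O(H^2\sqrt L\lambda\varepsilon_1),\qquad\Pr(Y>H\gamma)=O(\eta^2).$$

**Step 3.** Under the rewards $r+P\bar V_{h+1}-\bar V_h$, every policy $\pi'$ has value $V_h^{\pi'}-\bar V_h$. Its value under the rewards $5H\gamma\,\tilde r_h$ differs from this by at most $Y'=Y+3H\sqrt L/K$.

If $Y\le H\gamma$, then $Y'\le2H\gamma$. With Step 1, this bounds the optimal values for $\tilde r$ by 1 in absolute value. Lemma B.5 therefore applies, and the greedy policy $\pi$ is $2H\gamma$-optimal for $\tilde r$. Consequently,
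$$\|V_1^*-V_1^\pi\|_\infty\le10H^2\gamma^2+2Y'.$$
The excluded events have total probability $O(\eta^2+HL/K)$. Taking expectations proves the claim, because $\gamma^2$, $\eta^2$ and $1/K$ are all at most $\mathrm{poly}(H,L,D,\iota)\,n^{-3/4}$. ∎

*Proof of Theorem 2.* The number of calls was counted in Section 3.2. If $t_1<2L(D+\ln K)$, the trivial bound $HK\le HR_J^2$ suffices.

Otherwise, by Lemma B.1, failure of (3) contributes at most $H$ to the expected regret. The warm-up and the first epoch contribute at most $4HR_J$. Epoch $j+1$ contributes at most $t_{j+1}$ times the bound of Lemma C.1 with $n=t_j$. By (1) and $t_j\ge R_J$,
$$t_{j+1}t_j^{-1/2}\le2R_J,\qquad t_{j+1}t_j^{-3/4}\le2R_J^{3/4}.$$
Summing over $j$ completes the proof. ∎

## Appendix D Proof of Theorem 4

Use the construction of Appendix A with $d=1$ and $N=4J^2H$, changed in three ways.

- Remove the term $\xi$ from the reward, so that $\ell_j(v)=(0,\Pi v)$ for every $j$.
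- Index the characters and hidden vectors by $c\in[N]\times[H]$, enlarging $p$ accordingly, and let $\Theta=([N]\times[H])^J$.
- Draw $\vartheta$ uniformly from $[N]^J$. At step $h$, use the kernel with parameter $((\vartheta_j,h))_{j\in[J]}$.

The proof of Lemma A.1 treats one transition at a time, so it still gives Assumptions 1–3 with $L=40$. The differences $\delta_h=v_h(0)-v_h(1)$ satisfy $\delta_h=\frac12-\frac12\delta_{h+1}$ and $\delta_{H+1}=0$. Hence they are deterministic and lie in $[\frac14,\frac12]$ for $h\le H$. The conclusion of Lemma A.2 therefore holds for $w=(0,e_1)$ and *every* $h<H$.

Call an answer a *$(j,h)$-hit* if $\theta'_j=(\vartheta_j,h)$. Each answer is such a hit for only one value of $\vartheta_j$. So the proof of Lemma A.3 shows that, with probability at least $1/2$, no $(j,h)$-hit precedes $I_j$ for any $j$ and $h$.

Call $k\in I_j$ deficient if some $h<H$ has had no $(j,h)$-hit in earlier episodes. By (2), no earlier answer depends on $\Phi_{(\vartheta_j,h)}$ at an untouched context $(j,x)$. The proof of Lemma A.4 thus applies with this $h$ and $w=(0,e_1)$.

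Since $B<J(H-1)$, some window contains fewer than $H-1$ calls. If there is no early hit, all episodes of that window are deficient. Summing over episodes as in the proof of Theorem 1 gives the result. ∎
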